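# The Round Complexity of Descending Auctions for Submodular Procurement

Claude

*Autonomous unpublished manuscript*

## Abstract

An auctioneer with a known monotone submodular valuation $f$ buys services from $n$ sellers with private costs, and wants to maximize value minus cost. We determine how many rounds a descending auction needs when, in each round, the auctioneer may offer one price of its choice to each seller and hears only yes or no.

We give a randomized auction with $\log^* n+O(\varepsilon^{-2}\log(1/\varepsilon))$ rounds whose expected welfare is at least $(1-e^{-\beta}-\varepsilon)f(\mathsf{OPT})-\beta\,c(\mathsf{OPT})$ for all $\beta\in[0,1]$. Up to $\varepsilon$, this is optimal for polynomial-time algorithms, even when the costs are known. The auction is obviously strategyproof and individually rational, and it never pays more than the value it acquires.

Conversely, every constant bi-criteria guarantee requires $\log^* n-O(1)$ rounds of price queries, even with randomization, unbounded computation and no incentive constraints. For each fixed number $r$ of rounds, the best $(\alpha,1)$-guarantee has $\alpha=\Theta(\log^{(r+1)}n/\log^{(r)}n)$. Deterministic descending auctions need $\Omega(\log n)$ rounds for any constant guarantee, and $O(\log n)$ rounds suffice for a $(1/2-\varepsilon,1)$-guarantee with $\varepsilon$ fixed.

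## 1 Introduction

In a procurement auction, one buyer acquires services from sellers who each know their own cost. We work in the model of Deng, Karbasi, Mirrokni, Paes Leme, Velegkas and Zuo [10]. The buyer values a set $S$ of sellers at $f(S)$, where $f$ is monotone and submodular, and the welfare is $f(S)-c(S)$.

Guarantees for this objective are bi-criteria: an $(\alpha,\beta)$-approximation has welfare at least $\alpha f(\mathsf{OPT})-\beta c(\mathsf{OPT})$. For $\beta\in[0,1]$, the best trade-off in polynomial time is $(1-e^{-\beta},\beta)$ [12, 13, 19]. Deng et al. attain it, up to a vanishing term, with a truthful sealed-bid auction.

They also study *descending auctions*, in which prices fall and each seller only decides whether to stay. Such auctions are obviously strategyproof, and winners never disclose their costs. Deng et al. obtain a $(1/2,1)$-approximation, even when an adversary schedules the price decrements. They leave open whether a descending auction can beat $1/2$. Their auction lowers one price by a small step in each iteration.

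Every iteration of a descending auction requires waiting for sellers to respond, so the number of rounds is a basic cost of the format. Two obstacles stand in the way of making it small. The right price for a seller depends on which other sellers are bought, which suggests approaching the $n$ sellers one at a time. Moreover, that price can lie anywhere in a multiplicative range of width $\mathrm{poly}(n)$, and one offer that is too low loses the seller permanently. This suggests $\log n$ cautious steps even if everyone is approached in parallel.

We ask for an auction that

- is incentive compatible (IC) and individually rational (IR);
- has non-negative auctioneer surplus (NAS);
- matches the best polynomial-time welfare guarantee;
- uses as few rounds as possible.

### 1.1 Our Results

The answer is $\log^* n$ rounds, up to an additive constant.

In Section 3 we give a randomized descending auction that is a $(1-e^{-\beta}-\varepsilon,\beta)$-approximation in expectation, simultaneously for all $\beta\in[0,1]$. It uses $\log^* n+O(\varepsilon^{-2}\log(1/\varepsilon))$ rounds, regardless of the magnitudes of values and costs. For fixed $\varepsilon$, it makes $O(1)$ offers to each seller and $O(n)$ value queries. In particular, descending auctions can beat $1/2$ when the auctioneer may randomize and choose the schedule.

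In Section 4 we show that the $\log^* n$ term is necessary, including its leading coefficient. For any constants $\alpha>0$ and $\beta\ge0$, an $(\alpha,\beta)$-approximation needs $\log^* n-O_{\alpha,\beta}(1)$ rounds. The bound holds for all protocols based on price queries. Thus a constant number of additional rounds separates an arbitrarily weak constant guarantee from a nearly optimal one. The same constructions give the best $(\alpha,1)$-guarantee, up to a constant factor, for every fixed number of rounds.

In Section 5 we show that randomization is essential, since deterministic descending auctions need $\Omega(\log n)$ rounds. Appendix A discusses related work and the origins of the techniques.

## 2 Preliminaries

There is a set $\mathcal N$ of $n\ge2$ sellers, and seller $i$ has a private cost $c_i\ge0$. The auctioneer has value-oracle access to a monotone submodular function $f$ with $f(\emptyset)=0$. We write $c(S)=\sum_{i\in S}c_i$ and $f(i\mid S)=f(S\cup\{i\})-f(S)$, which is zero for $i\in S$. The set $\mathsf{OPT}$ maximizes $f-c$. We repeatedly use
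$$f(T)\le f(S)+\sum_{i\in T}f(i\mid S).\tag{1}$$

We write $\log$ for the base-2 logarithm and $\log^{(r)}$ for its $r$-fold iterate. Then $\log^* n$ is the least $r$ with $\log^{(r)}n\le1$.

**Descending auctions.** All sellers start active. In each round, the auctioneer simultaneously offers personal prices to any subset of the active sellers. Offers may depend on $f$, random coins and earlier answers, but a seller's price never increases. A seller who declines leaves permanently. At the end, the auctioneer selects some active sellers who have accepted an offer, pays each its last price, and dismisses the others.

A truthful seller accepts a price $p$ exactly when $c_i\le p$. Declining yields utility zero. Accepting $p\ge c_i$ and continuing truthfully yields at least zero, while accepting $p<c_i$ yields at most zero. Hence every descending auction is obviously strategyproof [15], and therefore IC, as well as IR, for each outcome of its coins. It satisfies NAS if its total payment never exceeds the value of the selected set.

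**Price-query protocols.** Our randomized lower bound applies to a larger class. In each round, a price-query protocol chooses an arbitrary price $p_i$ for every seller and learns whether $c_i\le p_i$. Nobody leaves, and the protocol may output any set.

An auction or protocol with output $S$ is an **$(\alpha,\beta)$-approximation** if, for every $f$ and $c$,
$$\mathbb E[f(S)-c(S)]\ge\max\{0,\ \alpha f(\mathsf{OPT})-\beta c(\mathsf{OPT})\}.$$
The expectation is over its coins only. There is no prior on costs.

## 3 A Descending Auction with Few Rounds

Our auction maintains a growing set $S$ of winners, initially empty. Each seller independently receives a random *label*, which specifies the only phase in which it is contacted. A seller added to $S$ receives no further offers.

After each round, the auctioneer *scans* the sellers who just accepted, in a fixed order, and decides which of them to add. The set $S$ is updated during the scan. Scanning requires no interaction with sellers.

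Let $S^{-i}$ denote the set maintained in the run that omits seller $i$ and keeps all parameters and other labels unchanged.

**Lemma 3.1.** *The process $S^{-i}$ is independent of the label of $i$. It coincides with $S$ until $i$ is added, and throughout if $i$ is never added. In particular, $f(i\mid S)\le f(i\mid S^{-i})$ at all times.*

The proofs for this section are in Appendix B.

### 3.1 Finding the Scale of Prices

In a probing round, a sample of sellers receives prices at random scales. The parameters are an integer $L\ge1$, a ratio $\gamma\ge2$ and a sampling rate $q$.

> **Algorithm 1: Probe$(L,\gamma,q)$**
>
> This phase has labels $\ell=1,\dots,L$, each of probability $q/L$.
>
> 1. Offer each seller $i$ with label $\ell$ the price $p_i=\frac14\gamma^{-\ell}f(i\mid S)$.
> 2. Scan the acceptors, and add $i$ if $p_i\le\frac14f(i\mid S)$ for the current $S$.

Fix a comparison set $T$. We measure progress by
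$$D=\sum_{i\in T}\mathbb E\,f(i\mid S^{-i}).$$
Initially $D$ may be as large as $nf(T)$, so current marginals may greatly overstate the right prices.

**Lemma 3.2.** *A probing round satisfies*
$$D_{\rm new}\le\gamma^{-L}D_{\rm old}+4\gamma\,c(T)+\frac Lq\,\mathbb E f(S_{\rm new}).$$

Using $L$ scales shrinks the old value of $D$ exponentially in $L$, while the new term is only polynomial in $L$ when $q=1/L$. One round therefore reduces an overstatement by a factor $K$ to an overstatement by a factor $O(\log^2K)$. After $\log^* n$ rounds, the factor is constant.

### 3.2 Selecting the Winners

Once $D$ is small, we can afford to ignore a seller whose marginal falls by a large constant factor. Each remaining seller then needs only a constant number of offers.

> **Algorithm 2: Select$(w,\eta,J)$**
>
> Repeat $J$ times:
>
> 1. Offer each active seller $i\notin S$ that has this phase's label the price $p_i=(1-\eta)\,w\,f(i\mid S)$.
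> 2. Scan the acceptors, and add $i$ if $p_i\le w\,f(i\mid S)$ for the current $S$.

We run this procedure on random batches. The multiplier $w$ increases from batch to batch, as in the distorted greedy algorithm [13]. Each seller belongs to at most one batch, so its own price never increases.

> **Algorithm 3: The auction, with integer parameter $B\ge16$**
>
> 1. Set $L_1=\max\{B,\lceil\log n\rceil\}$ and $L_{k+1}=\max\{B,\lceil\log(2L_k^2)\rceil\}$. Let $R$ be the first index with $L_R=B$.
> 2. Set $\pi=(1-4/B)/B$, $\ w_b=(1+\pi)^{b-B-1}$ and $J=\lceil B\ln(20B^3)\rceil$.
> 3. For $k=1,\dots,R$, run Probe$(L_k,2,1/L_k)$.
> 4. For $b=1,\dots,B$, run Select$(w_b,1/B,J)$. The label of each such phase has probability $\pi$.
> 5. Buy from $S$ at the last accepted prices.

The label probabilities sum to at most one. With the remaining probability, a seller is never contacted.

**Theorem 3.3.** *Let $\varepsilon\in(0,1/2]$ and $B=\max\{16,\lceil7/\varepsilon\rceil\}$. Algorithm 3 is a descending auction satisfying NAS. It uses at most $\log^* n+O(\varepsilon^{-2}\log(1/\varepsilon))$ rounds and $O(n\varepsilon^{-1}\log(1/\varepsilon))$ value queries. For every $T\subseteq\mathcal N$ and $\beta\in[0,1]$,*
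$$\mathbb E[f(S)-c(S)]\ge\max\{0,\ (1-e^{-\beta}-\varepsilon)f(T)-\beta c(T)\}.$$

Feldman [12] shows that, for $\beta\in[0,1]$ and any constant $\varepsilon>0$, no polynomial-time value-oracle algorithm is a $(1-e^{-\beta}+\varepsilon,\beta)$-approximation. The welfare guarantee is therefore optimal up to $\varepsilon$.

When fewer rounds are available, probing alone gives a guarantee.

**Theorem 3.4.** *For every fixed $r\ge1$ and all sufficiently large $n$, there is a randomized polynomial-time $r$-round descending auction that satisfies NAS and is an $(\alpha,1)$-approximation with $\alpha=\Omega(\log^{(r+1)}n/\log^{(r)}n)$.*

## 4 A Matching Lower Bound

We build a market from many copies of a smaller market. A random number of copies are *live*, meaning that they may contain sellers worth buying. Because of diminishing returns, this number determines the right price scale inside each live copy.

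There are many more possible scales than sellers in one copy. The first-round prices therefore usually miss the relevant range of costs, and reveal nothing about the copy's internal structure. Each level of this recursion costs the protocol one round.

**Lemma 4.1.** *There is an absolute constant $C$ with the following property. Let $r\ge1$, let $1/\delta\ge4$ be an integer, and suppose that $\log^{(r)}n\ge C\delta^{-1}\log(1/\delta)$. Then there are a monotone submodular function on $n$ sellers and a distribution of costs such that*
$$\mathbb E f(\mathsf{OPT})\ge1-\delta,\qquad \mathbb E\,c(\mathsf{OPT})\le4\delta,$$
*and every $r$-round price-query protocol has expected welfare at most $\delta$.*

The protocol may know both the function and the distribution. The proofs for this section are in Appendix C.

**Theorem 4.2.** *For all constants $\alpha>0$ and $\beta\ge0$, every randomized price-query protocol that is an $(\alpha,\beta)$-approximation on $n$ sellers needs at least $\log^* n-O_{\alpha,\beta}(1)$ rounds in the worst case.*

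**Theorem 4.3.** *Fix $r\ge1$. Let $\alpha_r(n)$ be the supremum of all $\alpha$ for which a randomized $r$-round descending auction is an $(\alpha,1)$-approximation on $n$ sellers. As $n\to\infty$,*
$$\alpha_r(n)=\Theta\!\left(\frac{\log^{(r+1)}n}{\log^{(r)}n}\right).$$

## 5 Deterministic Auctions

A probing round risks losing the sellers it samples. A deterministic auction cannot afford this, because those sellers may be exactly the valuable ones. The welfare that its prices certify can grow by only a constant factor per round.

**Theorem 5.1.**

1. *For all constants $\alpha>0$ and $\beta\ge0$, every deterministic descending auction that is an $(\alpha,\beta)$-approximation needs $\Omega_{\alpha,\beta}(\log n)$ rounds. This holds even when $f(S)$ depends only on $|S|$.*
2. *For every $\varepsilon\in(0,1/2)$, there is a deterministic descending auction with $\lceil\varepsilon^{-1}\ln(n/\varepsilon)\rceil$ rounds that satisfies NAS and is a $(1/2-\varepsilon,1)$-approximation.*

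The second part is a parallel version of the cost-scaled greedy auction of [10, 18]. The proof is in Appendix D.

## 6 Conclusion

For monotone submodular procurement, randomized descending auctions come within any fixed $\varepsilon$ of the best polynomial-time welfare trade-off in $\log^* n+O(1)$ rounds. Every constant guarantee needs $\log^* n-O(1)$ rounds of yes-or-no price queries. We have not determined the best dependence on $\varepsilon$. Our lower bounds also do not cover richer responses, such as a departing seller announcing its cost.

## A Related Work

**Descending Auctions.** Deng et al. [10] is the closest work, and we take the objective and the NAS requirement from it. Milgrom and Segal [16] develop the general theory of clock auctions. Under a payment budget, clock auctions have been designed for submodular value [6] and for welfare [9], and sequential posted prices are studied in [20]. These works concentrate on approximation guarantees, whereas our focus is the number of simultaneous rounds.

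**Interaction in Markets.** Dobzinski, Nisan and Oren [11], Alon et al. [2] and Assadi [3] study rounds of communication in markets where each agent holds a high-dimensional valuation. Here each seller holds one number, and the restriction is to price queries. Our lower bound follows the round-elimination method [17] and shares with [2, 3] the idea of recursively embedding many small instances. A $\log^*$ round complexity also arises in best-arm identification [1].

**Submodular Optimization.** The selection phase uses the distorted potential of [12, 13]. Obtaining all $\beta$ by discarding the early potential increments is due to Deng et al. [10]. Lemma 3.1 is a version of the observation, used by Barbosa et al. [8], that rejected elements do not affect a greedy run. Probing combines random geometric prices, as in [5], with an argument in the spirit of sample-and-prune [14]. Tolerating slightly outdated marginals is standard in threshold greedy algorithms [4]. Adaptive complexity [7] counts rounds of queries to $f$. We count rounds of contact with sellers, and our scans query $f$ sequentially.

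## B Omitted Details from Section 3

**Proof of Lemma 3.1.** The run without $i$ uses only the other labels. Each offer and scan decision for a seller $j\ne i$ depends only on the label of $j$, its answers and the sets $S$ so far. By induction, the two runs agree until $i$ is added. From then on, $f(i\mid S)=0$. ∎

**Proof of Lemma 3.2.** Let $a_i=f(i\mid S^{-i}_{\rm old})$. Let $m_i$ be the marginal of $i$ with respect to $S^{-i}$ when the scan reaches the position of $i$. Both are independent of the label of $i$, and
$$a_i\ge m_i\ge f(i\mid S^{-i}_{\rm new}).$$
Let $E_i$ be the event that $m_i\ge\gamma^{-L}a_i$ and $m_i\ge4\gamma c_i$. Then
$$m_i\le\gamma^{-L}a_i+4\gamma c_i+m_i\mathbf 1[E_i].\tag{2}$$

Fix the other labels so that $E_i$ holds. Let $\ell\in\{1,\dots,L\}$ be the smallest index with $\gamma^{-\ell}a_i\le m_i$. Then $\gamma^{-\ell}a_i\ge m_i/\gamma$, by minimality if $\ell>1$ and because $a_i\ge m_i$ if $\ell=1$.

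With probability $q/L$, seller $i$ has label $\ell$ in this phase. Its price then satisfies
$$c_i\le \frac{m_i}{4\gamma}\le p_i\le\frac{m_i}4.$$
By Lemma 3.1, it accepts and is added with marginal $m_i$. The marginals of the added sellers sum to at most $f(S_{\rm new})$, so
$$\frac qL\sum_{i\in T}\mathbb E\big[m_i\mathbf 1[E_i]\big]\le\mathbb E f(S_{\rm new}).$$
Taking expectations in (2) and summing over $T$ proves the lemma. ∎

**Proof of Theorem 3.3.**

*Parameters.* For $L\ge16$, we have $\lceil\log(2L^2)\rceil\le2+2\log L\le2L/3$. The values $L_k>B$ therefore decrease geometrically, and
$$\sum_{k=1}^R\frac1{L_k}\le\frac3B+\frac1B.$$
Since $B\pi=1-4/B$, the label probabilities sum to at most one.

Next, $L_k\le\max\{B,4\log^{(k)}n\}$ for $k\le R$. This is clear for $k=1$. Suppose that $B<L_k\le4x$, where $x=\log^{(k)}n$. Then $2+2\log L_k\le6+2\log x$. This is at most $4\log x$ if $x\ge8$, and less than $B$ otherwise, which completes the induction.

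Hence $R\le\log^* n$, and the auction has $R+BJ$ rounds. Each seller receives at most $J$ offers and accounts for $O(J)$ value queries.

*Feasibility.* A seller's prices do not increase, because $S$ grows and $f$ is submodular. Each winner is paid at most its marginal at the moment it is added. The total payment is therefore at most $f(S)$, which gives NAS and non-negative welfare.

If $c(T)>f(T)$, the theorem now follows from $1-e^{-\beta}\le\beta$. Assume that $c(T)\le f(T)$.

*Probing.* Let $S_0$ be the set after probing. Put $V=\mathbb E f(S_0)$ and $Z=V+f(T)$, and let $D_k$ be the value of $D$ after $k$ probing rounds. We have $D_0\le nZ\le2^{L_1}Z$. Whenever $D_{k-1}\le2^{L_k}Z$, Lemma 3.2 gives
$$D_k\le Z+8c(T)+L_k^2V\le2L_k^2Z\le2^{L_{k+1}}Z.\tag{3}$$
Thus $D_R\le2B^2Z$. Put $\eta=1/B$ and $\tau=(1-\eta)^J\le1/(20B^3)$. Then
$$\tau D_R\le\frac{V+f(T)}{10B}.\tag{4}$$

*One selection phase.* Let $S_b$ be the set after selection phase $b$, and consider a seller $i$ with this phase's label. If $i$ is added to the current set $S$, let $g_i=w_bf(i\mid S)-c_i$. Otherwise let $g_i=0$. In either case $g_i\ge0$. We claim that also
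$$g_i\ge(1-\eta)w_bf(i\mid S_b^{-i})-c_i-\tau f(i\mid S_0^{-i}).\tag{5}$$
Until $i$ is added, the current set is contained in $S_b^{-i}$, by Lemma 3.1. There are three cases.

- If $i$ is added, then $g_i\ge w_bf(i\mid S_b^{-i})-c_i$ by submodularity.
- If $i$ declines an offer, then $c_i>(1-\eta)w_bf(i\mid S_b^{-i})$, so the right side of (5) is negative.
- Otherwise, $i$ accepts $J$ offers and fails all $J$ scan tests. Each failure means that its marginal fell below $1-\eta$ times its value at the start of that round. Hence $f(i\mid S_b^{-i})\le\tau f(i\mid S_0^{-i})$, and the right side of (5) is at most zero.

Let $G_b$ be the sum of $g_i$ over the sellers of this phase, so that
$$G_b=w_b\big(f(S_b)-f(S_{b-1})\big)-\big(c(S_b)-c(S_{b-1})\big).$$
Use (5) for $i\in T$ and $g_i\ge0$ for the other sellers. The right side of (5) is independent of the label of $i$. Therefore
$$
\begin{aligned}
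\mathbb E G_b&\ge\pi\Big((1-\eta)w_b\sum_{i\in T}\mathbb E f(i\mid S_b^{-i})-c(T)-\tau D_R\Big)\\
&\ge\pi\Big((1-\eta)w_b\big(f(T)-\mathbb E f(S_b)\big)-c(T)-\tau D_R\Big),
\end{aligned}\tag{6}
$$
where the second inequality uses Lemma 3.1 and (1).

*The potential.* Define $\Phi_b=w_{b+1}f(S_b)-c(S_b)$. Since $w_{B+1}=1$, the final welfare is $\Phi_B$. Since $w_1\ge1/e$ and $c(S_0)\le f(S_0)/4$, we have $\mathbb E\Phi_0\ge V/10$.

Because $w_{b+1}-w_b=\pi w_b$,
$$\Phi_b-\Phi_{b-1}=\pi w_bf(S_b)+G_b\ge0.$$
Together with (6), this gives
$$\mathbb E[\Phi_b-\Phi_{b-1}]\ge(1-\eta)(w_{b+1}-w_b)f(T)-\pi c(T)-\pi\tau D_R.\tag{7}$$

Let $h=\lfloor\beta B\rfloor$, so that $\beta-5/B\le h\pi\le\beta$. Apply (7) to the last $h$ phases and non-negativity to the earlier increments. By (4),
$$
\begin{aligned}
\mathbb E\Phi_B&\ge \frac V{10}+(1-\eta)\big(1-(1+\pi)^{-h}\big)f(T)-\beta c(T)-\tau D_R\\
&\ge\Big(1-(1+\pi)^{-h}-\frac{1.1}B\Big)f(T)-\beta c(T).
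\end{aligned}
$$
Finally, $h\ln(1+\pi)\ge h\pi-h\pi^2/2\ge\beta-5.5/B$. The function $1-e^{-x}$ is increasing and $1$-Lipschitz on $[0,\infty)$. The coefficient of $f(T)$ is therefore at least $1-e^{-\beta}-7/B$. ∎

**Proof of Theorem 3.4.** Run the first $r-1$ probing rounds of Algorithm 3 with $B=16$. These rounds exist for large $n$, and their labels have total probability at most $1/4$.

Put $K=n$ if $r=1$, and $K=2L_{r-1}^2$ otherwise. Then $\log K=O(\log^{(r)}n)$. Let $L\ge2$ be the least integer with $L^L\ge2K$, so that
$$L=O\big(\log^{(r)}n/\log^{(r+1)}n\big).$$
Finish with Probe$(L,L,1/2)$ and buy from $S$. The total payment is at most $f(S)/4$, which gives NAS.

As before, we may assume that $c(T)\le f(T)$. Let $V=\mathbb E f(S)$ for the final set. By the induction in (3), $D\le K(V+f(T))$ before the last round. By (1) and Lemmas 3.1 and 3.2,
$$f(T)\le V+\tfrac12\big(V+f(T)\big)+4Lc(T)+2LV.$$
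Since $L\ge2$, this implies $V\ge f(T)/(6L)-\frac43c(T)$. The expected welfare is at least
$$\tfrac34V\ge \frac{f(T)}{8L}-c(T).\qquad∎$$

## C Omitted Details from Section 4

**Proof of Lemma 4.1.** Put $e_d=\delta(1-2^{-d})$. For each $d\ge0$, we construct an instance $I_d$, consisting of a function $f_d$ on $n_d$ sellers and a distribution of costs, with the following properties.

- **(a)** The function $f_d$ is monotone and submodular, $f_d(\emptyset)=0$, and every singleton has value at most $2$. In particular, $f_d\le2n_d$.
- **(b)** All costs lie in $[\lambda_d,4]$, where $\lambda_d>0$.
- **(c)** $\mathbb E\max_S\big(f_d(S)-c(S)\big)\ge1-\delta$.
- **(d)** $\mathbb E\max_S\big(f_d(S)-c(S)/2\big)\le1+e_d$.
- **(e)** Every $d$-round protocol has expected welfare at most $e_d$.

*Base case.* The instance $I_0$ has one seller of value $2$. Its cost is $\lambda_0=2\delta$ or $4$, each with probability $1/2$. Properties (a)–(d) are immediate. The expected cost exceeds $2$, which gives (e).

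*The function.* Given $I_d$, define
$$H=H_d=\frac8{\lambda_d},\qquad L=L_d=\frac{12\cdot2^d\,n_d^2}{\delta},\qquad\lambda_{d+1}=H^{-L}\lambda_d.$$
By induction, $H$ and $L$ are integers. For $\ell=1,\dots,L$, put $s_\ell=H^{-\ell}$ and $M_\ell=(HL)^\ell$, and put $s_{L+1}=0$.

Take $M=M_L$ disjoint copies of the sellers of $I_d$, and write $S^j$ for the part of $S$ in copy $j$. Define
$$f_{d+1}(S)=\phi\Big(\sum_{j=1}^Mf_d(S^j)\Big),\qquad\phi(z)=\sum_{k=1}^L(s_k-s_{k+1})\min\{z,\,2n_dM_k\}.$$
The function $\phi$ is non-decreasing and concave, with $\phi(0)=0$ and $\phi(z)\le z$. Composing it with a monotone submodular function preserves monotonicity and submodularity, so (a) holds.

Splitting the sum at $k=\ell$ and using $s_kM_k=L^k$ gives
$$\phi(z)\ge s_\ell z\quad\text{for }0\le z\le2n_dM_\ell,\tag{8}$$
$$\phi(z)\le4n_dL^{\ell-1}+s_\ell z\quad\text{for all }z\ge0.\tag{9}$$

*The costs.* Choose level $\ell\in\{1,\dots,L\}$ with probability $P_\ell=L^{-\ell-1}$. With the remaining probability, choose no level and give every seller cost $4$.

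At level $\ell$, a uniformly random set of $M_\ell$ copies is live. Each live copy $j$ has cost vector $s_\ell c^j$, where the $c^j$ are independent draws from the distribution of $I_d$. All other sellers have cost $4$. This gives (b). The probabilities are chosen so that
$$P_\ell\,s_\ell M_\ell=\frac1L,\qquad\sum_{\ell=1}^LP_\ell\cdot4n_dL^{\ell-1}=\frac{4n_d}L.\tag{10}$$

*Property (c).* In each live copy, take a set maximizing $f_d-c^j$. By (8), the union has expected welfare at least $s_\ell M_\ell(1-\delta)$ at level $\ell$. Now sum over the levels using (10).

*Property (d).* Let $\kappa\in\{1/2,1\}$. A copy that is not live satisfies $s_\ell f_d(S^j)-4\kappa|S^j|\le0$. At level $\ell$, inequality (9) therefore gives, for every $S$,
$$f_{d+1}(S)-\kappa c(S)\le4n_dL^{\ell-1}+s_\ell\sum_{j\text{ live}}\big(f_d(S^j)-\kappa c^j(S^j)\big).\tag{11}$$
If no level is chosen, the left side is at most zero. Taking $\kappa=1/2$ and using (10) bounds the expectation in (d) by
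$$1+e_d+4n_d/L\le1+e_{d+1}.$$

*Property (e).* It suffices to consider a deterministic $(d+1)$-round protocol. Its first-round prices are fixed. Call copy $j$ *exposed at level $\ell$* if one of its first-round prices lies in $[s_\ell\lambda_d,\,4s_\ell]$. These intervals are disjoint, because $4s_{\ell+1}=s_\ell\lambda_d/2$. Each copy is therefore exposed at no more than $n_d$ levels.

Condition on the level $\ell$, on a live set containing $j$, and on all costs outside copy $j$. The vector $c^j$ still has the distribution of $I_d$.

Suppose that $j$ is not exposed at level $\ell$. Then the conditioning determines every first-round answer. After dividing prices by $s_\ell$, the remaining queries to copy $j$ and the output $S^j$ form a $d$-round protocol for $I_d$. The conditional expectation of $f_d(S^j)-c^j(S^j)$ is thus at most $e_d$. If $j$ is exposed, this expectation is at most $2n_d$.

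By (11) with $\kappa=1$, and by (10), the expected welfare is at most
$$
\begin{aligned}
&\frac{4n_d}L+\sum_{\ell=1}^LP_\ell s_\ell\frac{M_\ell}M\sum_{j=1}^M\Big(e_d+2n_d\,\mathbf 1[j\text{ is exposed at }\ell]\Big)\\
&\qquad\le\frac{4n_d}L+e_d+\frac{2n_d^2}L\ \le\ e_d+\delta2^{-d-1}=e_{d+1}.
\end{aligned}
$$
This completes the induction.

*Size.* Let $y_d=H_dL_dn_d$. The definitions give
$$n_{d+1}\le y_d^{L_d},\qquad H_{d+1}=H_d^{L_d+1}\le y_d^{2L_d},\qquad L_{d+1}\le2L_dn_{d+1}^2\le y_d^{3L_d}.$$
Hence
$$\log(y_{d+1}^3)\le18L_d\log y_d\le y_d^3.$$
Since $L_0=12/\delta$ and $y_0=48/\delta^2$, we have $\log(y_1^3)\le C\delta^{-1}\log(1/\delta)$ for an absolute constant $C$. Iterating $y_{d+1}^3\le2^{y_d^3}$ and using the hypothesis on $n$ gives $n_r\le y_r^3\le n$. Pad $I_r$ to $n$ sellers by adding sellers of zero marginal value and cost $4$.

*The optimum.* Properties (c) and (d) imply
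$$\mathbb E[f(\mathsf{OPT})-c(\mathsf{OPT})]\ge1-\delta,\qquad\mathbb E[f(\mathsf{OPT})-c(\mathsf{OPT})/2]\le1+\delta.$$
Thus $\mathbb E f(\mathsf{OPT})\ge1-\delta$ and $\mathbb E\,c(\mathsf{OPT})\le4\delta$. Property (e) gives the bound on protocols. ∎

**Proof of Theorem 4.2.** Suppose that an $(\alpha,\beta)$-approximation uses at most $r\ge1$ rounds. If Lemma 4.1 applies, averaging the guarantee over its cost distribution gives $\delta\ge\alpha(1-\delta)-4\beta\delta$. Since $\delta\le1/4$, this implies
$$\alpha\le(2+6\beta)\delta.\tag{12}$$
Choose a constant $\delta$ that violates (12), with $1/\delta\ge4$ an integer. Then the hypothesis of Lemma 4.1 must fail, so
$$\log^* n\le r+\log^*\!\big(C\delta^{-1}\log(1/\delta)\big).\qquad∎$$

**Proof of Theorem 4.3.** Theorem 3.4 gives the lower bound on $\alpha_r(n)$. For large $n$, the hypothesis of Lemma 4.1 holds with some $\delta=O(\log^{(r+1)}n/\log^{(r)}n)$. Every descending auction is a price-query protocol, so (12) with $\beta=1$ gives the upper bound. ∎

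## D Omitted Details from Section 5

**Proof of Theorem 5.1(1).** By weakening the guarantee, we may assume that $\alpha\le1\le\beta$. Let $\theta=\alpha/(4\beta)\le1/4$, let $f(S)=|S|^\theta$, and take $n\ge4$. For a cost vector $c$, write $W(c)$ for the optimal welfare and $A(c)$ for the auction's welfare.

If $W(c)>1$, then $k=|\mathsf{OPT}|\ge2$. By optimality, each member of $\mathsf{OPT}$ costs at most $k^\theta-(k-1)^\theta\le2\theta k^{\theta-1}$. Hence $c(\mathsf{OPT})\le2\theta f(\mathsf{OPT})$, and the guarantee gives $A(c)\ge\frac\alpha2f(\mathsf{OPT})$. For every $c$, we conclude that
$$W(c)\le\max\{1,\ (2/\alpha)A(c)\}.\tag{13}$$

Consider the execution in which every offer is accepted, and suppose that it has $r$ rounds. Let $p_i^t$ be the minimum of $2$ and all prices offered to $i$ in the first $t$ rounds. Then $W(p^0)=0$.

Fix $t\in\{1,\dots,r\}$ and let $U=\{i:p_i^t<p_i^{t-1}\}$. Give each $i\in U$ cost $p_i^t+\xi$, where $\xi>0$ is small enough that this is at most $p_i^{t-1}$. Give every other seller cost $p_i^{t-1}=p_i^t$.

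On this input, all offers before round $t$ are accepted, and all sellers in $U$ leave in round $t$. Thus $A(c)\le W(p^{t-1})$, whereas $W(c)\ge W(p^t)-n\xi$. Applying (13) and letting $\xi\to0$ gives
$$W(p^t)\le\max\{1,\ (2/\alpha)W(p^{t-1})\}.$$
Hence $W(p^r)\le(2/\alpha)^r$.

Let $S$ be the output of the all-accepting execution. Now give each $i\in S$ cost $p_i^r$, and give every other seller cost zero. This input produces that same execution, so
$$0\le A(c)=f(S)-c(S)\le(2/\alpha)^r.$$
In particular, $c(\mathcal N)=c(S)\le n^\theta$. The cheapest $\lfloor n/4\rfloor$ sellers have total cost at most $n^\theta/4$ and value at least $(n/16)^\theta\ge n^\theta/2$. By (13),
$$n^\theta/4\le W(c)\le(2/\alpha)^{r+1},$$
which gives $r=\Omega_{\alpha,\beta}(\log n)$. ∎

**Proof of Theorem 5.1(2).** Run Select$(1/2,\varepsilon,J)$ on all sellers, starting from $S=\emptyset$, with $J=\lceil\varepsilon^{-1}\ln(n/\varepsilon)\rceil$. The total payment is at most $f(S)/2$, which gives NAS.

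Consider a seller $i$ outside the final set $S$. If it declined an offer, then $(1-\varepsilon)f(i\mid S)\le2c_i$. Otherwise it failed $J$ scan tests, and $f(i\mid S)\le(\varepsilon/n)f(\{i\})$. For every $T$, inequality (1) now gives
$$(1-\varepsilon)\big(f(T)-f(S)\big)\le2c(T)+\varepsilon f(T).$$
Thus $f(S)\ge(1-2\varepsilon)f(T)-2c(T)$, and the welfare is at least
$$f(S)/2\ge(1/2-\varepsilon)f(T)-c(T).\qquad∎$$
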